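\documentclass[10pt, conference]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}

\title{\huge \bf Order-optimal use of collisions for block computation of symmetric Boolean functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study zero-error block computation of symmetric functions in a collocated network of $n$ nodes. Work on this problem has usually admitted only collision-free strategies, on the premise that a collision carries no information. We show that this restriction can cost a factor of order $\log n$ in the expected number of slots, even when a collision cannot be told apart from silence.

For independent Bernoulli measurements with arbitrary marginals, and for every symmetric function, we determine the optimal cost per instance up to absolute constant factors and an additive constant. When the marginals are equal, it is, to this accuracy, the optimal collision-free cost divided by $\log n$. We also determine the expected cost on worst-case Boolean inputs to the same accuracy, when nodes may toss coins. In this setting, majority and every other type-sensitive function on a fixed alphabet cost $\Theta(n/\log n)$ slots per instance, against $\Theta(n)$ without collisions.
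\end{abstract}

\section{INTRODUCTION}
A sensor network is usually deployed to report a summary of its data, such as an average or the result of a vote. How fast such summaries can be produced over a shared wireless medium is a basic question about these networks. For a collocated network, in which all nodes hear one another, the standard answer is pessimistic. Majority, mean and median require $\Theta(n)$ slots per instance, which is the order of the cost of collecting all the data \cite{GK}.

This answer, and the finer results of Kowshik and Kumar on threshold functions \cite{KK,KKJ}, concern \textit{collision-free} strategies, where the past transmissions determine who speaks next. The reason given is that collisions are assumed to convey no information. However, a collision-free strategy always reveals who said what, and a symmetric function has no use for that. A strategy which risks collisions can leave the speakers unidentified.

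The simplest way to exploit this is as follows. Let each node collect $N=\lfloor\log_2 n\rfloor$ Boolean measurements. There are at most $n$ possible blocks. For each of them, count the nodes that hold it by random splitting, which takes a constant expected number of slots per node. After $O(n)$ slots, the sums of all $N$ instances are known exactly. Neither ingredient suffices alone. Majority costs $\Omega(n)$ slots per instance with blocks but no collisions, and also with collisions but no blocks.

Our main result determines how far this saving extends. We take independent Bernoulli measurements with arbitrary marginals, as in \cite{KK}, and an arbitrary symmetric function. Collision-free strategies minimize the sum $\sum_i R_i$ of the nodes' rates. We show that on the collision channel, up to absolute constant factors and an additive constant, the optimal expected cost is obtained by minimizing instead
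\[
t+\sum_i \frac{R_i}{\log(2+t/R_i)}
\]
over $t\ge1$ and the same set of rate vectors. We also express this minimum directly in terms of the marginals. For identically distributed measurements, the saving is a factor of order $\log n$ for every symmetric function, until the cost falls to a constant.

Section \ref{sec_ind} gives the model and this characterization. Section \ref{sec_arb} treats randomized strategies on worst-case inputs, which covers arbitrarily correlated measurements. It also gives an achievability result for random planar networks. Section \ref{sec_fine} bounds the leading constant for threshold functions of i.i.d.\ measurements, and finds the block length needed for majority. All our strategies have zero error, and all our upper bounds are on \textit{expected} numbers of slots.

\section{RELATED WORK}
Giridhar and Kumar \cite{GK} showed that collision-free strategies compute type-sensitive functions at rate $\Theta(1/n)$ in collocated networks and $\Theta(1/\log n)$ in random planar networks. The optimal order of transmissions for one instance of a threshold function is given in \cite{KK}, which is our starting point. The worst-case collision-free block complexity of threshold $\theta$ is $\log_2\binom{n+1}{\theta}$ \cite{KKJ}. Ma, Ishwar and Gupta \cite{MIG} study the rate region for independent sources with scheduled transmissions. Our Lemma \ref{lem_single} is the usual single-letter argument from that setting.

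Single instance computation with collisions has been studied through decision trees with threshold queries \cite{BN}. The closest work is that of Aspnes et al.\ \cite{Aspnes}. They show that, for $\theta\le n/2$, one instance of threshold $\theta$ takes $\Theta(\theta)$ expected queries on the collision channel. Our Lemma \ref{lem_count} is a version of their upper bound, and rests on the splitting idea of \cite{Cap}. For majority, both their bound and the block bounds above are linear in $n$.

Letting nodes with equal data use the same signal is the idea of type-based multiple access \cite{MT}. Shared codebooks without identities appear in unsourced random access \cite{Pol}, and have been combined with quantization for approximate aggregation \cite{Qiao}. These works, like those on computation codes \cite{NG,WJG}, use a channel that adds the transmitted signals. The collision channel does not add them, and we require exact answers. We also borrow pooling from group testing \cite{Dor}, and the use of an extra sender to detect silence from \cite{KP}.

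\section{Block computation with independent measurements}\label{sec_ind}
There are $n\ge2$ nodes, and node $i$ holds a block $X_i^N=(X_i(1),\ldots,X_i(N))$ of Boolean measurements. In this section all measurements are independent, with $P(X_i(j)=1)=p_i\in(0,1)$. We drop $j$ when discussing one instance. The function $f$ is symmetric, so it depends only on $W:=\sum_iX_i$. Its range is arbitrary.

In each slot, a node either stays silent or sends one bit. Its action may depend on its block, its private coins and the earlier outcomes. Fix an integer $2\le K\le n$. If $m$ nodes send, the \textit{outcome} is $\min(m,K)$, together with the bit if $m=1$, and all nodes observe it. The case $K=2$ is the usual collision channel. A larger $K$ models a receiver that can count a few simultaneous senders.

A strategy stops almost surely, at a time determined by the outcomes. Every node must then know all $N$ values of $f$, without error, for every input. Let $C_K$ be the infimum, over $N$ and over strategies, of the expected number of slots divided by $N$.

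A strategy is \textit{collision-free} if in each slot the earlier outcomes designate a single node, which must send. Its \textit{rate vector} lists the expected number of bits sent per instance by each node. Let $\mathcal R$ be the set of rate vectors of deterministic collision-free strategies, over all $N$. Coins can be fixed without increasing the expected cost, so the optimal collision-free cost is
\[
C_0:=\inf_{R\in\mathcal R}\sum_iR_i .
\]

\textbf{Weaker feedback:} Our strategies for $K=2$ use only whether the set $S$ of senders has size $0$, $1$ or more. Suppose that a collision is indistinguishable from silence. If the slot of $S$ fails, let $S\cup\{2\}$ send. This succeeds exactly when $S$ is empty. If senders cannot listen, node $1$ can stay silent in both slots, account for its own membership of $S$, and announce the result in two more slots. So all our results on the order of the cost for $K=2$ also hold with this weaker feedback.

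\textbf{Notation:} Logarithms are to base $2$, and $h$ is the binary entropy function. We write $u\lesssim v$ if $u\le cv$ for an absolute constant $c$, and $u\asymp v$ if $u\lesssim v\lesssim u$. The blocks of all nodes other than $i$ are denoted by $X^N_{-i}$. An \textit{interval of $f$} is a maximal interval of values of $W$ on which $f$ is constant.

\subsection{Optimal cost of computing symmetric functions}
\begin{definition}[Cost of a rate vector]
For $t\ge1$, let $\psi_t(r):=r/\log(2+t/r)$, with $\psi_t(0):=0$. For a nonnegative vector $R$, define
\[
\Psi(R):=\inf_{t\ge1}\Big\{t+\frac1K\sum_i\psi_t(R_i)\Big\}.
\]
\end{definition}
The function $\Psi$ is at least $1$, nondecreasing and upper semicontinuous. Since $\psi_{ct}(cr)=c\,\psi_t(r)$, we have $\Psi(cR)\le c\,\Psi(R)$ for $c\ge1$.

\begin{definition}[Cost of finding $a$ ones]
For $\alpha\in\prod_i[0,p_i]$, let $r(\alpha)$ be the vector with entries
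\[
r_i(\alpha_i):=\log\frac1{p_i}\,\log\frac1{1-\alpha_i}.
\]
Define
\[
\Phi(p,a):=\inf_\alpha\Big\{\Psi(r(\alpha))+\frac1K\Big(a-\sum_i\alpha_i\Big)^{+}\Big\}.
\]
\end{definition}
Here $\alpha_i$ stands for the fraction of instances in which node $i$ vouches that its measurement is $1$. The second term pays for finding the remaining ones directly.

\begin{theorem}\label{thm_ind}
Let the measurements be independent, and let $f$ be symmetric. Let $[a,b]$ be an interval of $f$ containing an integer median of $W$. Then
\[
1+C_K\;\asymp\;\inf_{R\in\mathcal R}\Psi(R)\;\asymp\;\Phi(p,a)+\Phi(1-p,n-b).
\]
The constants do not depend on $n$, $K$, $f$ or the $p_i$s.
\end{theorem}
\textbf{Proof:} We first construct a strategy. It is built from two counting procedures, which work for all inputs.

\begin{lemma}\label{lem_count}
Suppose each node knows whether it belongs to a set $S$, and let $\theta\in\{1,2,\ldots,\infty\}$. Then $\min(|S|,\theta)$ can be computed in at most $1+16\min(|S|,\theta)/K$ expected slots. One slot is used if $|S|<K$.
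\end{lemma}
\textbf{Proof:} See Appendix \ref{app_count}.

\begin{lemma}\label{lem_rows}
Let $g,s\ge1$ be integers. Suppose each node $i$ in some set holds a binary row $y_i$ of length $g2^s$, with $|y_i|$ ones. Then all column sums can be computed in at most
\[
2^{3sg}+\frac{16}{K}\sum_i\lceil |y_i|/g\rceil
\]
expected slots.
\end{lemma}
\textbf{Proof:} Each node partitions the support of its row into $\lceil|y_i|/g\rceil$ parts of size at most $g$. There are at most $(e2^s)^g\le2^{3sg}$ possible parts. For each one, count the nodes that have it, using Lemma \ref{lem_count}. These counts determine the column sums. $\Box$

Applying these procedures to the raw data is wasteful when $a$ is far below the median. So we apply them to compressed data, and then make up the shortfall.

\begin{lemma}\label{lem_pool}
Let $\alpha\in\prod_i[0,p_i]$. For a suitable $N$, each node can form bits $Y_i(j)\le X_i(j)$ from its own block and coins, with $P(Y_i(j)=1)=\alpha_i$, such that the sums $\sum_iY_i(j)$ can be computed in $\lesssim\Psi(r(\alpha))$ expected slots per instance.
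\end{lemma}
\textbf{Proof:} See Appendix \ref{app_pool}.

\begin{lemma}\label{lem_upper}
For a suitable $N$, the values $\min(W,a)$ can be computed in $\lesssim\Phi(p,a)$ expected slots per instance.
\end{lemma}
\textbf{Proof:} See Appendix \ref{app_upper}.

Apply Lemma \ref{lem_upper} to the measurements and to their complements, with a common block length. This gives $\min(W,a)$ and $\min(n-W,n-b)$. These values either show that $W\in[a,b]$ or reveal $W$, so they determine $f$. Hence
\begin{equation}\label{eq_one}
1+C_K\lesssim\Phi(p,a)+\Phi(1-p,n-b).
\end{equation}

For the converse, consider any deterministic strategy, and let $\tau$ be its number of slots. In each slot, \textit{name} the $K$ lowest-numbered senders, or all senders if there are fewer than $K$. The \textit{extended transcript} $M$ lists, slot by slot, the named nodes and their bits. It determines the outcomes. Define the \textit{information vector} $I$ by
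\[
I_i:=I(X_i^N;M)/N\in[0,1].
\]

\begin{lemma}\label{lem_ext}
Parts (a) and (b) below hold for any finite alphabet and any input distribution. Parts (c) and (d) hold for independent Bernoulli measurements.

(a) The inputs giving any one value of $M$ form a product set, with one factor for each node. All $N$ values of $f$ are constant on this set.

(b) $H(M)\le K\log(2en/K)\,\E\tau$.

(c) $\sum_iI_i=H(M)/N$, and $I$ is a limit of points of $\mathcal R$. If the strategy is collision-free with rate vector $R$, then $I\le R$.

(d) $\Psi(I)\le9\max(1,\E\tau/N)$.
\end{lemma}
\textbf{Proof:} See Appendix \ref{app_ext}.

Parts (c) and (d) give
\begin{equation}\label{eq_two}
\inf_{R\in\mathcal R}\Psi(R)\lesssim1+C_K .
\end{equation}
It remains to show that no amount of interaction does much better than the choice of a vector $\alpha$.

\begin{lemma}\label{lem_single}
There is a random variable $U$, jointly distributed with one instance $(X_1,\ldots,X_n)$, such that $I(X_i;U)=I_i$ for all $i$, and $U$ determines the interval $[a',b']$ of $f$ that contains $W$. Further, at least $a'$ of the probabilities $\pi_i:=P(X_i=1|U)$ equal $1$, and at least $n-b'$ equal $0$.
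\end{lemma}
\textbf{Proof:} See Appendix \ref{app_single}.

\begin{lemma}\label{lem_lower}
$\Phi(p,a)\le100\,\Psi(I)$.
\end{lemma}
\textbf{Proof:} See Appendix \ref{app_lower}.

By complementing the measurements, Lemma \ref{lem_lower} also bounds $\Phi(1-p,n-b)$. Using $I\le R$ for collision-free strategies, we get
\begin{equation}\label{eq_three}
\Phi(p,a)+\Phi(1-p,n-b)\lesssim\inf_{R\in\mathcal R}\Psi(R).
\end{equation}
Inequalities (\ref{eq_one}), (\ref{eq_two}) and (\ref{eq_three}) prove the theorem. $\Box$

\subsection{The loss from avoiding collisions}
\begin{corollary}\label{cor_gain}
For independent Bernoulli measurements and every symmetric function,
\[
1+\frac{C_0}{\log n}\;\lesssim\;1+C_2\;\lesssim\;1+\frac{C_0}{\log(2+C_0)}.
\]
If $p_1=\cdots=p_n$, then $1+C_2\asymp1+C_0/\log n$.
\end{corollary}
\textbf{Proof:} Fix $R\in\mathcal R$ and $t\ge1$. The entries with $R_i\le t/n$ sum to at most $t$. The others satisfy $R_i\le\psi_t(R_i)\log(n+2)$. So $C_0\lesssim\Psi(R)\log n$, which gives the first inequality.

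Now take a collision-free strategy whose rates sum to at most $c:=C_0+1$. Its information vector has entries at most $1$ and sum at most $c$. The choice $t=\sqrt c$ gives $\Psi(I)\le\sqrt c+c/\log(2+\sqrt c)$. The second inequality follows from Lemma \ref{lem_ext}(c) and Theorem \ref{thm_ind}.

If the marginals are equal, run this strategy on $n$ blocks, shifting the roles of the nodes cyclically. Every node then has rate at most $c/n$. With $t=1+c/\sqrt n$ we have $t/R_i\ge\sqrt n$, so $\Psi(R)\lesssim1+c/\log n$. $\Box$

Thus, for independent measurements, collision-free strategies lose an unbounded factor along \textit{every} sequence of symmetric Boolean problems with $C_0\to\infty$.

\section{Block computation with arbitrary measurements}\label{sec_arb}
We now make no assumption on the measurements. Let $\widehat C_K$ be the infimum of the expected number of slots per instance on the worst input block, where the expectation is over the coins only. For a nonconstant symmetric function of Boolean measurements, let $k$ be the largest value of $\min(\theta,n+1-\theta)$ over all $\theta$ such that $f$ differs at $W=\theta-1$ and $W=\theta$.

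\begin{theorem}\label{thm_arb}
For every such function and $2\le K\le n$,
\[
1+\widehat C_K\;\asymp\;1+\frac{k\log(2n/k)}{K\log(2n/K)} .
\]
Collision-free strategies, even with coins, need at least $\log\binom nk\asymp k\log(2n/k)$ expected slots per instance on the worst input.
\end{theorem}
\textbf{Proof:} The values $\min(W,k)$ and $\min(n-W,k)$ determine $f$. So the upper bound follows from the next lemma.

\begin{lemma}\label{lem_cap}
For each $1\le k\le n$ there is a block length at which, on every input, the values $\min(W,k)$ can be computed in $\lesssim1+\frac{k\log(2n/k)}{K\log(2n/K)}$ expected slots per instance.
\end{lemma}
\textbf{Proof:} See Appendix \ref{app_cap}.

For the lower bounds, complement the measurements if necessary, so that $f$ differs at $W=k-1$ and $W=k$. Draw the input uniformly from the blocks in which every instance has $W=k$, and fix the coins without increasing the expected cost.

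By Lemma \ref{lem_ext}(a), the inputs consistent with $M$ project, in each instance, onto a subcube on which $f$ is constant. This subcube contains the actual measurements, and contains no point of weight $k-1$. So the actual measurements are its lowest point, and $M$ determines the block. Thus $H(M)=N\log\binom nk$.

Lemma \ref{lem_ext}(b) now gives the bound on $\widehat C_K$. For a collision-free strategy we use $H(M)\le\E\tau$ instead. Finally, $\log\binom nk\asymp k\log(2n/k)$ because $n/k\ge3/2$. $\Box$

Following \cite{GK}, call a sequence of symmetric functions \textit{type-sensitive} if, for some $c>0$ and all large $n$, no assignment of values to $cn$ or fewer nodes determines the function.

\begin{corollary}\label{cor_type}
On an alphabet of size $d$, with $2\le d\le n$, every symmetric function has $\widehat C_2\le9n/\lfloor\log_dn\rfloor$. For fixed $d$, type-sensitive functions have $\widehat C_2=\Theta(n/\log n)$, while collision-free strategies need $\Theta(n)$.
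\end{corollary}
\textbf{Proof:} Take $N=\lfloor\log_dn\rfloor$, and count the holders of each of the $d^N\le n$ possible blocks. By Lemma \ref{lem_count}, this takes at most $n+8n$ expected slots. It gives the histogram of every instance.

For the converse, take uniform inputs and fix the coins. In each instance, the product set of Lemma \ref{lem_ext}(a) must exclude a letter at more than $cn$ nodes. Its probability is therefore at most $(1-1/d)^{cnN}$, and $H(M)=\Omega(nN)$. Conclude as in Theorem \ref{thm_arb}. $\Box$

The saving carries over to multi-hop networks. Place $n$ nodes uniformly at random in the unit square. A listener receives the bit of a sender within distance $\rho$ if no other sender is within distance $(1+\Delta)\rho$ of the listener, and otherwise receives nothing. Here $\Delta>0$ is fixed.

\begin{corollary}\label{cor_planar}
For a suitable $\rho$, with probability tending to $1$ over the placement, every $\{0,1\}$-valued symmetric function of Boolean measurements can be computed with long blocks in $O(\log n/\log\log n)$ expected slots per instance, on every input.
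\end{corollary}
\textbf{Proof:} See Appendix \ref{app_planar}.

For majority, the collision-free cost in \cite{GK} is $\Theta(\log n)$. We do not prove a converse to Corollary \ref{cor_planar}.

\section{The leading constant and the block length}\label{sec_fine}
The next theorem shows that, for large $K$, a slot is worth about $K\log n$ collision-free bits. This is the number of bits needed to name $K$ senders.

\begin{theorem}\label{thm_const}
Fix $0<\nu\le p<1$. Let the measurements be i.i.d.\ Bernoulli$(p)$, and let $f$ be the indicator of $W\ge\theta:=\lceil\nu n\rceil$. Put
\[
r^*:=h(p)-(1-\nu)\,h\Big(\frac{p-\nu}{1-\nu}\Big).
\]
Then $C_0/n\to r^*$. For each fixed $K\ge2$, every limit point of $C_K\cdot K\log n/C_0$, as $n\to\infty$, lies in
\[
\Big[1,\ \frac{1+32\eta}{1-\eta}\Big],\qquad\eta:=K^{-1/3}.
\]
\end{theorem}
\textbf{Proof:} See Appendix \ref{app_const}.

\begin{theorem}\label{thm_block}
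Let $K=2$, let $n\ge3$ be odd, and let $f$ be the majority of independent fair bits. At block length $N$, the least expected number of slots per instance is $\asymp n/\min(N,\log n)$.
\end{theorem}
\textbf{Proof:} For the upper bound, cut the block into $\lceil N/\lfloor\log n\rfloor\rceil$ pieces of length at most $\lfloor\log n\rfloor$. Each costs at most $9n$ expected slots, as in Corollary \ref{cor_type}.

For the lower bound, each product set of Lemma \ref{lem_ext}(a) fixes at least $n/2$ bits of every instance. So $H(M)\ge nN/2$, and Lemma \ref{lem_ext}(b) gives $\E\tau\gtrsim nN/\log n$.

Next, let $u_i$ be the probability that node $i$ is ever named, and let $u$ be the average of the $u_i$s. If $i$ is never named, $M$ is the transcript obtained by keeping $i$ silent. Hence $H(M|X^N_{-i})\le h(u_i)+u_iN$. By (\ref{eq_info}) below, these conditional entropies sum to $H(M)$. Concavity of $h$ gives $1/2\le h(u)+u$, so $u\ge1/20$. At most two nodes are named per slot, so $\E\tau\ge n/40$. $\Box$

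\section{Concluding remarks}
Collisions together with block coding change the order of the cost of computing symmetric functions, even when a collision looks like silence. For Boolean measurements, we have characterized the new expected cost up to constants, both for independent inputs and for worst-case inputs.

Our strategies rely on randomness in the coins or the data. We do not know whether a deterministic strategy can compute majority in $o(n)$ slots per instance on every input. Nor do we know whether any strategy can do so when the channel reports only idle or busy, which is the case $K=1$. The exact constant for $K=2$ is also open. Finally, the conjecture in \cite{KK} concerns optimality among collision-free strategies, and is not addressed here.

\appendix
\subsection{Proof of Lemma \ref{lem_count}}\label{app_count}
The \textit{reading} of a set $A$ is $\min(|A|,K)$, and takes one slot to obtain. Read $S$, and stop if the reading is below $K$.

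Otherwise, maintain a partition of $S$ in which every part has reading at least $K/4$, starting with the single part $S$. While the readings sum to less than $\theta$ and some part has reading $K$, let the members of the first such part toss fair coins, and read the two halves. Accept the split if both readings are at least $K/4$, and otherwise try again. On termination, either $|S|\ge\theta$ is known, or all readings are exact.

For a part with $m\ge K$ members, both halves have at least $m/4$ members with probability at least $1/2$. This follows from Chebyshev's inequality for $m\ge8$, and by direct calculation for $2\le m\le7$. So each accepted split takes at most $4$ expected slots. Before the $j$th accepted split there are $j$ parts, whose readings sum to at most $\min(|S|,\theta)$. Hence $j\le4\min(|S|,\theta)/K$. $\Box$

\subsection{Proof of Lemma \ref{lem_pool}}\label{app_pool}
A node with $\alpha_i=0$ sets $Y_i=0$ and stays silent. For any other node, let $\beta\ge0$ be the largest integer with $p_i^{2^\beta}\ge\alpha_i$. The node divides its block into \textit{pools} of $2^\beta$ consecutive instances. It sets $Y_i=1$ throughout a pool if all its measurements there are $1$ and a private coin of bias $\alpha_i/p_i^{2^\beta}$ succeeds. Otherwise it sets $Y_i=0$ throughout the pool. Then $Y_i\le X_i$ and $P(Y_i=1)=\alpha_i$.

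Let $s\ge1$ be the integer with $2^{-s-1}<\min(\alpha_i,1-\alpha_i)\le2^{-s}$. The node reports one bit per pool. This is $Y_i$ if $\alpha_i\le1/2$, and $1-Y_i$ otherwise; we call this choice its \textit{orientation}. The reported bit has mean at most $2^{-s}$. Put $\rho_i:=s2^{-s-\beta}$, with $\rho_i:=0$ for silent nodes. The choices of $s$ and $\beta$ give
\[
s2^{-s-1}\le\log\frac1{\alpha_i}\log\frac1{1-\alpha_i},\qquad
2^{-\beta}<\frac{2\log(1/p_i)}{\log(1/\alpha_i)} .
\]
Therefore $\rho_i\le4r_i(\alpha_i)$.

Fix $t\ge1$. Put $\Lambda:=\log t+\beta+s$ and $g:=\lfloor\Lambda/(6s)\rfloor$. Since $\log(2+t/\rho_i)\le\log(2+2^\Lambda)\le2\Lambda$, we have
\begin{equation}\label{eq_lambda}
\rho_i/\Lambda\le2\psi_t(\rho_i).
\end{equation}

\textit{Nodes with $g=0$.} Group them by $\beta$ and orientation, and apply Lemma \ref{lem_count} to each pool of each group. The first slots of these counts cost at most $2\sum_\beta2^{-\beta}=4$ per instance in total. Since $\Lambda<6s$, node $i$ adds at most
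\[
16\cdot2^{-s-\beta}/K\le96\rho_i/(K\Lambda)
\]
expected slots per instance.

\textit{Nodes with $g\ge1$.} Group them by $\beta$, $s$ and orientation. In each group, apply Lemma \ref{lem_rows} to rows of $g2^s$ pools, which cover $g2^{s+\beta}$ instances. Since $2^{3sg}\le2^{\Lambda/2}$, the first term of that lemma is at most $\sqrt t\,2^{-(s+\beta)/2}$ per instance. Summed over all groups, this is $\lesssim\sqrt t$. Also $\E\lceil|y_i|/g\rceil\le2$ and $g\ge\Lambda/(12s)$. So node $i$ adds at most
\[
\frac{32}{Kg2^{s+\beta}}\le\frac{384\rho_i}{K\Lambda}
\]
expected slots per instance.

Take $N$ to be a common multiple of all the numbers of instances covered by a pool or a row. The group sums determine $\sum_iY_i$ in every instance. By (\ref{eq_lambda}), the cost per instance is $\lesssim t+K^{-1}\sum_i\psi_t(\rho_i)$. For a nearly optimal $t$, this is $\lesssim\Psi(\rho)\le4\Psi(r(\alpha))$. $\Box$

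\subsection{Proof of Lemma \ref{lem_upper}}\label{app_upper}
We first record two estimates, which are also used in Appendix \ref{app_lower}. Let $\delta_i:=\min(p_i,1-p_i)$. For $t\ge1$,
\begin{equation}\label{eq_full}
\frac{\delta_i}{\log(4t)}\le\psi_t(r_i(p_i))\le8\delta_i .
\end{equation}
To see this, write $x:=1/\delta_i\ge2$ and $r:=r_i(p_i)$. Then $\delta_i\log x\le r\le2\delta_i\log x$. The lower bound follows from
\[
\log(2+t/r)\le\log(2tx)\le\log(4t)\log x,
\]
and the upper bound from
\[
2+t/r\ge2+\frac{x}{2\log x}\ge2\sqrt{x/\log x}\ge x^{1/4}.
\]

Next, if $\alpha_i=p_i$ for all $i\in S$, then
\begin{equation}\label{eq_sd}
\Big(\sum_{i\in S}\delta_i\Big)^{1/2}\le K\,\Psi(r(\alpha)).
\end{equation}
Indeed, fix $t\ge1$ and let $z:=t+K^{-1}\sum_i\psi_t(r_i(\alpha_i))$. By (\ref{eq_full}), $\sum_{i\in S}\delta_i\le Kz\log(4z)\le2Kz^2\le K^2z^2$.

Now fix $\alpha$, and put $\alpha_i':=\min(p_i,2\alpha_i-\alpha_i^2)$. Then $r(\alpha')\le2r(\alpha)$. Apply Lemma \ref{lem_pool} with $\alpha'$ to obtain $V:=\sum_iY_i$ in every instance. When $V<a$, apply Lemma \ref{lem_count} to the set $\{i:X_i=1,Y_i=0\}$ with $\theta=a-V$. This determines $\min(W,a)$, at an additional expected cost of at most $1+16\,\E(a-V)^+/K$ per instance.

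Let $S:=\{i:\alpha_i'=p_i\}$, and define
\[
Z:=\sum_{i\notin S}(\alpha_i'-Y_i),\qquad v:=\sum_{i\notin S}\alpha_i(1-\alpha_i).
\]
Since $v=\sum_{i\notin S}(\alpha_i'-\alpha_i)$,
\[
a-V\le\Big(a-\sum_i\alpha_i\Big)+\sum_{i\in S}(p_i-Y_i)+(Z-v).
\]
The $Y_i$s are independent. So the middle term has mean absolute value at most $(\sum_{i\in S}\delta_i)^{1/2}$, which is at most $2K\Psi(r(\alpha))$ by (\ref{eq_sd}) applied to $\alpha'$.

For the last term, $\E Z^2=\sum_{i\notin S}\alpha_i'(1-\alpha_i')\le2v$. If $v=0$ the term vanishes. Otherwise, $(Z-v)^+\le Z^2/(4v)$ gives $\E(Z-v)^+\le1/2$. The total cost per instance is thus $\lesssim\Psi(r(\alpha))+(a-\sum_i\alpha_i)^+/K$. Choose $\alpha$ nearly optimal. $\Box$

\subsection{Proof of Lemma \ref{lem_ext}}\label{app_ext}
(a) Consider one slot, given the earlier entries of $M$. A list of fewer than $K$ names says that those nodes sent the listed bits and all others were silent. A list of $K$ names says that those nodes sent the listed bits, and that all other nodes numbered below the last name were silent. In either case, the entry imposes a separate condition on each node's block. So the inputs giving $M$ form a product set.

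On this set, the function values are determined by $X_1^N$, since node $1$ knows them. They are likewise determined by $X_2^N$. On a product set, this forces them to be constant.

(b) Each entry of $M$ has at most $\sum_{j\le K}\binom nj2^j\le(2en/K)^K$ values, and the possible transcripts form a prefix-free set. The bound follows from Kraft's inequality.

(c) The blocks are independent, and by (a) they remain so given $M$. Since $M$ is a function of the blocks,
\begin{equation}\label{eq_info}
NI_i=H(M|X^N_{-i}),\qquad N\sum_iI_i=H(M).
\end{equation}
In a collision-free strategy, given $X^N_{-i}$, the bits sent by node $i$ are a prefix-free description of $M$. Hence $I_i\le R_i$.

For a general strategy, replace each slot by a round in which nodes $1,2,\ldots$ announce ``silent'', ``$0$'' or ``$1$'', until $K$ have announced a bit or all have spoken. This gives a finite protocol tree whose leaves correspond to the values of $M$. Let $H_w$ be the entropy of the announcement at vertex $w$, given that $w$ is reached. The blocks are independent given that $w$ is reached. So the sum of $P(w)H_w$ over the vertices of node $i$ equals $H(M|X^N_{-i})$.

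Run this tree on $L$ independent blocks, visiting the vertices from the root down. At $w$, the speaker uses one Huffman code for its announcements in all the blocks that have reached $w$. The expected length is within one bit of $LP(w)H_w$. This strategy is collision-free, and its rate vector tends to $I$ as $L\to\infty$.

(d) For each slot, record whether node $i$ is unnamed, named with bit $0$, or named with bit $1$. When $i$ is unnamed, the entry of $M$ is the same as if $i$ had been silent. So, given $X^N_{-i}$, this record determines $M$ slot by slot, and the possible records form a prefix-free set.

Let $T:=\E\tau/N$, and let $N\kappa_i$ be the expected number of slots in which $i$ is named. Then $\sum_i\kappa_i\le KT$. Give the three symbols the probabilities $1-\sigma$, $\sigma/2$ and $\sigma/2$. Entropy is at most cross-entropy, so (\ref{eq_info}) yields
\[
I_i\le T\log\frac1{1-\sigma}+\kappa_i\log\frac2\sigma .
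\]
Put $t:=\max(1,T)$. If $I_i>0$, take $\sigma:=I_i/(4t)\le1/4$. The first term is then at most $2T\sigma\le I_i/2$. Hence
\[
I_i\le2\kappa_i\log(8t/I_i)\le8\kappa_i\log(2+t/I_i).
\]
So $\psi_t(I_i)\le8\kappa_i$ for all $i$, and $\Psi(I)\le t+8T\le9t$. $\Box$

\subsection{Proof of Lemma \ref{lem_single}}\label{app_single}
Let $J$ be uniform on $\{1,\ldots,N\}$ and independent of the data. Put $X_i:=X_i(J)$, and let $U$ consist of $J$, $M$ and all measurements in the instances before $J$. The blocks are independent given $M$, so
\begin{multline*}
H(X_i|U)=\frac1N\sum_jH(X_i(j)\,|\,M,X_i(1),\ldots,X_i(j-1))\\
=H(X_i^N|M)/N.
\end{multline*}
Thus $I(X_i;U)=I_i$.

Given $U$, the $X_i$s are independent, so their joint support is a subcube. By Lemma \ref{lem_ext}(a), $f$ is constant on it. Its points take every weight from $|\{i:\pi_i=1\}|$ to $n-|\{i:\pi_i=0\}|$. These weights must therefore lie in a single interval of $f$. $\Box$

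\subsection{Proof of Lemma \ref{lem_lower}}\label{app_lower}
Let $A:=\{W\ge a\}$. Then $P(A)\ge1/2$, and $U$ determines whether $A$ occurs. By the Cauchy--Schwarz inequality, every random variable $Z$ satisfies
\begin{equation}\label{eq_cs}
\big|\E[Z|A]-\E Z\big|\le\sqrt{2\,\mathrm{Var}\,Z}.
\end{equation}
Put $\gamma_i:=P(\pi_i=1|A)$ and $\alpha_i:=\min(\gamma_i,p_i)$. By Lemma \ref{lem_single}, $\sum_i\gamma_i\ge a$. Write $q_i:=1-p_i$ and $q_i':=P(X_i=0|A)$. Let $D(\cdot\|\cdot)$ denote the divergence between Bernoulli laws. There are three kinds of nodes.

\textit{Nodes with $p_i\le1/2$.} We have
\[
I_i=\E D(\pi_i\|p_i)\ge\frac{\gamma_i}2\log\frac1{p_i}.
\]
Since $\log\frac1{1-\alpha_i}\le2\alpha_i$, this gives $r_i(\alpha_i)\le4I_i$.

\textit{Nodes with $p_i>1/2$ and $q_i'\ge q_i/2$.} Let $B_i$ be the indicator of $\pi_i=1$. Since $U$ determines both $A$ and $B_i$, the information $I_i$ is at least $P(A)$ times the mutual information of $X_i$ and $B_i$ under $P(\cdot|A)$. Expand the latter as an average of divergences over the values of $X_i$, and keep only the term for $X_i=0$. That value forces $B_i=0$, so
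\[
I_i\ge\frac{q_i'}2\log\frac1{1-\gamma_i}\ge\frac{q_i}4\log\frac1{1-\alpha_i}.
\]
Since $\log(1/p_i)\le2q_i$, this gives $r_i(\alpha_i)\le8I_i$.

\textit{The remaining nodes.} Let $Z$ be the number of zeros among them, and let $\lambda:=\E Z$. Then $\mathrm{Var}\,Z\le\lambda$ and $\E[Z|A]\le\lambda/2$. So (\ref{eq_cs}) gives $\lambda\le8$. These nodes have $\delta_i=q_i$. By (\ref{eq_full}), their terms $\psi_t(r_i(\alpha_i))$ sum to at most $64$, for every $t\ge1$.

Combining the three cases,
\[
\Psi(r(\alpha))\le\Psi(8I)+64/K\le40\,\Psi(I).
\]

Finally, let $S:=\{i:\gamma_i>p_i\}$. Since $\gamma_i\le\E[X_i|A]$,
\[
a-\sum_i\alpha_i\le\sum_{i\in S}(\gamma_i-p_i)\le\E\Big[\sum_{i\in S}(X_i-p_i)\,\Big|\,A\Big].
\]
By (\ref{eq_cs}) and (\ref{eq_sd}), this is at most $\sqrt2\,K\Psi(r(\alpha))$. Hence $\Phi(p,a)\le40(1+\sqrt2)\Psi(I)\le100\,\Psi(I)$. $\Box$

\subsection{Proof of Lemma \ref{lem_cap}}\label{app_cap}
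Let $s:=\lceil\log(2n/k)\rceil$ and $g:=\lfloor\log(k/K)/(3s)\rfloor$. If $g\le0$, then $\log(2n/K)\le4s$. It then suffices to apply Lemma \ref{lem_count} to each instance, at a cost of at most $1+16k/K$.

If $g\ge1$, then $\log(2n/K)\le s+3s(g+1)\le7sg$. Take $N=g2^s$, and divide the nodes into $\lceil n/k\rceil$ groups of size at most $k$. The groups compute their column sums one after another, using Lemma \ref{lem_rows}. Before its turn, a group replaces its measurements by $0$ in every instance whose running total has reached $k$. The final totals determine the values $\min(W,k)$, and at most $2kN$ ones are reported in all.

Since $2^{3sg}\le k/K$ and $n\le k2^s$, the expected number of slots is at most
\[
\Big\lceil\frac nk\Big\rceil\frac kK+\frac{16}K\Big(n+\frac{2kN}g\Big)\le\frac{50k2^s}K .
\]
Per instance, this is $50k/(Kg)\le350ks/(K\log(2n/K))$. $\Box$

\subsection{Proof of Corollary \ref{cor_planar}}\label{app_planar}
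We use the standard cell construction, as in \cite{GK}. Let $\ell:=\lceil\log n\rceil$. Divide the square into a grid of cells whose area is a large constant times $\log n/n$, up to rounding, with the number of cells per side a multiple of $\ell$. By Chernoff's bound, with probability tending to $1$, every cell has $\Theta(\log n)$ nodes. Let $\rho$ be three times the side of a cell. Colour the cells with $O(1)$ colours so that cells of one colour can send simultaneously, each to itself and its neighbours, without interference.

At a constant slowdown, each cell is now a collocated network with the weaker feedback of Section \ref{sec_ind}. By Corollary \ref{cor_type}, it computes its own sums in $O(\log n/\log\log n)$ expected slots per instance. Its running time is a sum of independent terms with variance bounded in terms of $n$. So the same bound holds for the slowest cell as $N\to\infty$.

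Next, group the cells into $\ell\times\ell$ squares. For instance $j$, add the sums within each square along a spanning tree rooted at its diagonal cell number $j\bmod\ell$. These sums are $O(\log^3n)$, so each cell sends $O(\log\log n)$ bits per instance.

The roots in adjacent squares lie in a common row or column of cells. Use these rows and columns to add the totals along a spanning tree of the squares. Each message has $O(\log n)$ bits, and each cell is used for at most a fraction $2/\ell$ of the instances. This adds $O(1)$ bits per cell per instance. The last root evaluates $f$ and floods the resulting bit. Pipelining these steps adds only a delay that does not depend on $N$. $\Box$

\subsection{Proof of Theorem \ref{thm_const}}\label{app_const}
\textit{Lower bounds.} Take any deterministic strategy, and let $\bar\pi$ be the average of the $\pi_i$s of Lemma \ref{lem_single}. Since $\bar\pi=\E[W/n|U]$, we have $\E(\bar\pi-p)^2\le1/n$. When $W\ge\theta$, at least $\theta$ of the $\pi_i$s equal $1$. Convexity then gives
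\[
\sum_iD(\pi_i\|p)\ge\theta\log\frac1p+(n-\theta)\,D\Big(\frac{n\bar\pi-\theta}{n-\theta}\,\Big\|\,p\Big).
\]
The right side, divided by $n$, tends to $r^*$ as $n\to\infty$ and $\bar\pi\to p$.

If $\nu<p$, then $P(W<\theta)\to0$. If $\nu=p$ and $W<\theta$, at least $n-\theta+1$ of the $\pi_i$s equal $0$, and the same argument gives the limit $h(p)=r^*$. Taking expectations, $\sum_iI_i\ge n(r^*-o(1))$, uniformly over strategies. Lemma \ref{lem_ext}(b) and (c) now give
\begin{equation}\label{eq_sandwich}
n(r^*-o(1))\le C_0\le K\log(2en/K)\,C_K .
\end{equation}

\textit{Upper bound.} Fix $0<\epsilon<1/4$. Consider bits $Y\le X$ with $P(X=1)=p$ and $P(Y=1)=\nu$, so that $I(X;Y)=r^*$. By the covering lemma \cite{EK}, for large $\ell$ there are at most $2^{\ell(r^*+\epsilon/2)}$ words of length $\ell$ such that an i.i.d.\ word $x$ is strongly jointly typical with one of them, $y$, with probability tending to $1$. Joint typicality forces $y\le x$ and, with a small enough typicality parameter, $|y|\ge(\nu-\epsilon/2)\ell$.

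Map every other $x$ to the zero word. Let each node apply a private uniform cyclic shift before encoding, and undo it afterwards. For large $\ell$, this produces $Y_i(j)\le X_i(j)$ with $P(Y_i(j)=1)\ge\nu-\epsilon$ for every $j$, from a common set of at most $2^{\ell(r^*+\epsilon)}$ codewords. Take
\[
\ell:=\lfloor(1-\epsilon)\log n/(r^*+\epsilon)\rfloor,
\]
so that there are at most $n^{1-\epsilon}$ codewords.

Give each codeword $y$ a number of bins equal to $\lceil nP(y)/((1-\eta)K)\rceil$. Each node joins a uniformly chosen bin of its codeword, and we count each bin by Lemma \ref{lem_count}. The load $Z$ of a bin is binomial with mean at most $(1-\eta)K$, and so has variance at most $K$. Chebyshev's inequality gives $P(Z\ge K)\le\eta$. Also,
\[
\E(Z-K)^+\le\frac{\mathrm{Var}\,Z}{4\eta K}\le\eta K.
\]
So a bin takes at most $1+32\eta$ expected slots. There are at most $n/((1-\eta)K)+n^{1-\epsilon}$ bins, and their counts give $V:=\sum_iY_i$ in $\ell$ instances.

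Finally, take many such blocks, and apply Lemma \ref{lem_cap} to the bits $X_i-Y_i$ with $k:=\lceil2\epsilon n\rceil$. This costs $O(\epsilon\log(1/\epsilon)\,n/\log n)$ per instance, and decides whether $W\ge\theta$ whenever $V\ge\theta-k$. If $V<\theta-k$, all nodes send their measurements in turn. By Chebyshev's inequality, this has probability $O(1/(\epsilon^2n))$, so it adds $O(\epsilon^{-2})$ expected slots per instance.

Letting $n\to\infty$ and then $\epsilon\to0$,
\[
\limsup_{n\to\infty}\frac{K\log n}{n}\,C_K\le\frac{1+32\eta}{1-\eta}\,r^* .
\]
Combining this with (\ref{eq_sandwich}) and letting $K\to\infty$ shows that $C_0/n\to r^*$. The bounds for each fixed $K$ follow. $\Box$

\end{document}
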